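\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\newtcolorbox{axiombox}[1]{colback=black!3,colframe=black!65,title={\textbf{Axiom:} #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\DI}{\mathcal D_{\mathcal I}}
\newcommand{\LO}{\mathrm{LO}}

\title{Strong Representative Impossibility:\\ From Borda Counts to a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Representative social choice concerns mechanisms that rank the outcomes of many issues after seeing only a sample of a population's preferences. Its central result, Qiu's \emph{strong representative impossibility theorem}, says that a simple cycle of length at least three in a privilege graph makes three natural axioms incompatible, and that graphs without such cycles can be accommodated. We give a short, self-contained proof of both directions. A Borda count shows that the outcomes on a cycle can be permuted freely, and one union bound then gives the impossibility. No decisive coalitions or dictators appear, and one of the three axioms turns out to be unnecessary. The argument also avoids a transitivity lemma used in the original proof, to which we give a counterexample.
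\end{abstract}

\section{Introduction}

Collective decisions are often made from samples. A jury stands in for the public, and a preference dataset stands in for the users of a language model. \citet{qiu} models such decisions as \emph{representative social choice}: a mechanism sees finitely many individual-issue pairs, and selects a ranking for every issue from a constrained \emph{candidate space}. The main theorem of that paper locates an Arrow-type obstruction in the cycles of a graph attached to this space.

However, the original proof takes a long route. It passes through a transitivity lemma for the graph, a non-dictatorship lemma, two notions of decisive coalition, a field expansion lemma, and a contraction of coalitions. The first of these steps is also incorrect (Example~\ref{ex:transitive}), so the passage from long cycles to triangles needs a new argument.

In this paper, we replace the whole chain with two observations. First, Borda scores cannot increase along an edge of the graph, so they are constant around a cycle, and this forces the candidate space to be symmetric. Second, a mechanism that answers an evenly divided population with $a\succ b\succ c$ must give the same answer to another population in which everyone prefers $c$ to $a$.

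\section{Related Work}

Our argument touches three lines of research.

\paragraph{Representative Social Choice} The model, the axioms, the privilege graph and the theorem are due to \citet{qiu}, whose proof is the only earlier one we know of. For the converse direction we keep Qiu's candidate space, and replace majority voting on it by the familiar unanimity rule with a default outcome.

\paragraph{Short Proofs of Arrow's Theorem} Qiu's argument adapts the decisive-coalition proof of Arrow's theorem \citep{arrow,sen}. Other proofs find a pivotal voter \citep{barbera,geanakoplos} or construct a Condorcet-type profile \citep{dantoni}. Closest to our second observation is the last step of \citet{bonifacio}, which preserves individual opinions on socially adjacent outcomes while making everyone reverse the social top and bottom. Our test population is a two-voter instance of this device, and we claim no novelty for it. What we add is that, for mechanisms that see only samples, it applies at once to the uniform population, so the rest of an Arrovian proof can be dropped.

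\paragraph{Sorting on a Circle} \citet[Proposition~4.1]{hst} prove, by an inductive sorting procedure, that bubble sort moves on a circle can reach every permutation. For a simple cycle, our Lemma~\ref{lem:cycle} is that fact in different language. We prove it directly by counting.

\section{Problem Settings}

In this section, we recall the model of \citet{qiu}.

\paragraph{Issues} The set $\cI$ of issues is finite or countably infinite, and carries a distribution $\DI$ with $\DI(i)>0$ for all $i$. Every issue has outcomes $[N]=\{1,\dots,N\}$, whose linear orders form the set $\LO(N)$. A \emph{profile} is an element of $\LO(N)^{\cI}$. We abbreviate the order $a\succ b\succ c$ to $abc$.

\paragraph{Populations} A \emph{population} is any distribution over profiles. We write $m_i(a,b)$ for the fraction that prefers $a$ to $b$ on issue $i$. A \emph{sample} $\cS$ consists of $n$ independent pairs $(o_k,i_k)$, where $i_k\sim\DI$ and $o_k$ is a random individual's order on issue $i_k$.

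\paragraph{Mechanisms} A \emph{candidate space} is a nonempty set $\cC$ of profiles. A \emph{(representational) mechanism} is a function $f$ from samples to $\cC$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $e^{-\Omega(n)}$, where the rate may depend on the issue and populations involved.

\section{Summary of Key Results}

\paragraph{Cycles Force Symmetry (Section~\ref{sec:graph})} The outcomes on a cycle of the privilege graph can be swapped without leaving the candidate space (Lemma~\ref{lem:cycle}). This is the only lemma we use.

\paragraph{Impossibility and Its Converse (Section~\ref{sec:main})} We prove both directions of Qiu's theorem, the impossibility without its convergence axiom (Theorem~\ref{thm:main}).

\medskip
The entire proof is Appendix~\ref{app:proofs}. Appendix~\ref{app:axioms} concerns other readings of the axioms, and the proof does not depend on it.

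\section{Strong Representative Impossibility Revisited}

\subsection{Privilege Graphs and Exchangeable Outcomes}\label{sec:graph}

We begin with the structure of the candidate space. Given an issue $i$, let $C^{uv}$ be the profile obtained from $C$ by swapping the positions of $u$ and $v$ in $C(i)$.

\begin{definition}[Privilege Graph]
For distinct outcomes $u,v$, the ordering $u\succ v$ is \emph{privileged} on issue $i$ if $C^{uv}\in\cC$ for every $C\in\cC$ that ranks $v$ above $u$ on $i$. The \emph{privilege graph} $G_i$ has vertex set $[N]$ and an edge $u\to v$ for each privileged $u\succ v$. The issue is \emph{cyclically privileged} if $G_i$ has a simple directed cycle of length at least $3$.
\end{definition}

We call $u,v$ \emph{exchangeable} on $i$ if both $u\to v$ and $v\to u$ are edges of $G_i$. Equivalently, $\cC$ is closed under $C\mapsto C^{uv}$.

\begin{lemma}[Cycles Force Symmetry]\label{lem:cycle}
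Any two distinct outcomes on a closed directed walk in $G_i$ are exchangeable on $i$.
\end{lemma}

\begin{example}[Privilege Is Not Transitive]\label{ex:transitive}
\citet{qiu} obtains this conclusion from a lemma asserting that $G_i$ is transitive. That assertion fails for one issue with $\cC=\{wuv,\,vuw,\,uvw\}$. Only $vuw$ has $v$ above $u$, and swapping them gives $uvw$, so $u\to v$. Only $wuv$ has $w$ above $v$, and swapping them gives $vuw$, so $v\to w$. But swapping $u$ and $w$ in $wuv$ gives $uwv\notin\cC$, so $u\to w$ is not an edge.
\end{example}

\subsection{Axioms and the Main Theorem}\label{sec:main}

Next we state Qiu's three axioms. Each is imposed for all populations, all issues $i$ and all distinct outcomes $a,b$.

\begin{axiombox}{Probabilistic Pareto Efficiency (PPE)}
If $m_i(a,b)=1$, then w.h.p.\ $f(\cS)$ avoids the profiles $C\in\cC$ that rank $b$ above $a$ on $i$ and have $C^{ab}\in\cC$.
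\end{axiombox}

\begin{axiombox}{Strong Probabilistic Independence of Irrelevant Alternatives (S-PIIA)}
If $a,b$ are exchangeable on $i$, and $\cS,\cS'$ are independent samples of size $n$ from two populations with the same $m_i(a,b)$, then w.h.p.\ $f(\cS)$ and $f(\cS')$ rank $a,b$ alike on $i$.
\end{axiombox}

\begin{axiombox}{Strong Probabilistic Convergence (S-PC)}
If $a,b$ are exchangeable on $i$ and $m_i(a,b)\ne\frac12$, then there is an order of $\{a,b\}$ that $f(\cS)$ adopts on $i$ w.h.p.
\end{axiombox}

\begin{remark}[On the Quantifier in PPE]\label{rem:ppe}
Qiu words PPE for one dominated profile at a time, and applies it to all of them at once when proving the field expansion lemma. We have stated the form that is applied. The two forms are equivalent by a union bound whenever $\cC$ is finite, and so whenever $\cI$ is finite. For infinite $\cC$ the simultaneous form is needed, as the theorem is false under the other one (Example~\ref{ex:infinite}).
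\end{remark}

We can now state Theorem~4 of \citet{qiu}, with its first part strengthened.

\begin{theorem}[Strong Representative Impossibility]\label{thm:main}
Fix $\cI$, $\DI$ and $N$.
\begin{enumerate}
\item[(a)] If $\cC$ has a cyclically privileged issue, then no mechanism satisfies PPE and S-PIIA. In particular, none satisfies PPE, S-PIIA and S-PC.
\item[(b)] For each issue $i$, let $\phi(i)$ be a privilege graph with no simple directed cycle of length at least $3$. Then some candidate space $\cC$ has $G_i\supseteq\phi(i)$ for all $i$ and admits a mechanism satisfying PPE, S-PIIA and S-PC.
\end{enumerate}
\end{theorem}

In (b), each $\phi(i)$ is the privilege graph of some candidate space, which may vary with $i$. The construction works for any digraphs whose strongly connected components have at most two vertices.

\begin{remark}[On Evenly Divided Populations]
S-PIIA, unlike S-PC, covers the case $m_i(a,b)=\frac12$, and our proof of (a) uses this case. It is also why we avoid majority voting in (b): with one binary issue, an even split and odd $n$, the majorities of two independent samples disagree half of the time. Qiu's three-axiom statement remains true if even splits are exempted from S-PIIA, as we show in Appendix~\ref{app:ties}.
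\end{remark}

\section{Conclusion}

We have derived the strong representative impossibility theorem from a Borda count and a union bound, and its converse from a unanimity rule.

\paragraph{Implications for AI Alignment} The obstruction does not come from demanding fast convergence. Summing inequality~\eqref{eq:key} over six orders shows that, at every dataset size, one of eighteen specified violations of independence or efficiency has probability at least $1/18$.

\paragraph{Limitations and Future Directions} Like the original, part (b) supplies one candidate space for each family of graphs. It does not classify all candidate spaces that admit a mechanism. Its rule also strongly favors a default outcome, and is meant only to show that the axioms are consistent.

\newpage
\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:cycle}}

\begin{proof}
Fix arbitrary orders on all issues other than $i$, and let $X\subseteq\LO(N)$ be the finite set of orders on $i$ that complete them to a member of $\cC$. Give each outcome its Borda score
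\[
B(u)=\sum_{o\in X}\#\{x\in[N]: u\succ_o x\}.
\]
Consider an edge $u\to v$. The orders in $X$ that stay in $X$ when $u$ and $v$ are swapped come in pairs, and each pair contributes $0$ to $B(u)-B(v)$. Every other order in $X$ ranks $u$ above $v$, by the definition of privilege, and contributes a positive amount. Hence $B(u)\ge B(v)$, with equality only if $X$ is closed under the swap.

Around a closed walk, all these inequalities must be equalities. So $X$ is closed under the swaps along the walk. These generate all permutations of the walk's vertices, because the walk is connected. Since the orders on the other issues were arbitrary, $\cC$ is closed under swapping any two of these vertices on $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:a}

\begin{proof}
Suppose $f$ satisfies PPE and S-PIIA. By Lemma~\ref{lem:cycle}, some issue $i$ has a set $T$ of three pairwise exchangeable outcomes. All comparisons below are on $i$. Extend each order of $T$ to a full profile in any fixed way, so that distributions over these six orders become populations.

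Let $\cS$ be a sample from the uniform distribution, which splits evenly on every pair in $T$. Given an order $abc$ of $T$, let $\cS'$ be an independent sample from the population
\[
\tfrac12\,cab+\tfrac12\,bca .
\]
This population also splits evenly on $\{a,b\}$ and on $\{b,c\}$, but is unanimous on $c\succ a$. Since $f(\cS')(i)$ is transitive,
\begin{equation}\label{eq:key}
\begin{split}
\Pr[f(\cS)\text{ ranks }a\succ b\succ c]\le{}&\Pr[f(\cS),f(\cS')\text{ differ on }\{a,b\}]\\
&+\Pr[f(\cS),f(\cS')\text{ differ on }\{b,c\}]\\
&+\Pr[f(\cS')\text{ ranks }a\succ c].
\end{split}
\end{equation}
As $n\to\infty$, the first two terms on the right tend to $0$ by S-PIIA. The third does so by PPE, because $a,c$ are exchangeable. Thus $f(\cS)$ adopts each of the six orders of $T$ with probability tending to $0$. But these six probabilities sum to $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

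\begin{proof}
Call the strongly connected components of $\phi(i)$ \emph{blocks}. By Lemma~\ref{lem:cycle}, three outcomes in one block would form a directed triangle, so blocks have size at most $2$. For each issue, list the blocks so that all edges between blocks point forward. Let $\cC$ consist of all profiles that rank earlier blocks above later ones on every issue. Each edge $u\to v$ of $\phi(i)$ is then privileged: inside a block the swap preserves $\cC$, and between blocks no member of $\cC$ ranks $v$ above $u$.

For each block $\{a,b\}$ of issue $i$ with $a<b$, let $f$ rank $a\succ b$ unless some sampled order on issue $i$ has $b\succ a$. Put $p=\DI(i)\,m_i(b,a)$.
\begin{itemize}
\item If $m_i(b,a)=0$, then $f(\cS)$ ranks $a\succ b$ with probability $1$.
\item If $m_i(b,a)>0$, then $p>0$, and $f(\cS)$ ranks $b\succ a$ with probability $1-(1-p)^n$.
\end{itemize}
So on each block $f$ adopts one order w.h.p.\ (S-PC), this order depends only on $m_i(b,a)$ (S-PIIA), and it agrees with a unanimous population (PPE, at a rate depending only on $i$). The axioms ask nothing about outcomes in different blocks, since swapping them always leaves $\cC$.
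\end{proof}

\section{Other Readings of the Axioms}\label{app:axioms}

\subsection{PPE for One Profile at a Time}

The following example justifies the last claim of Remark~\ref{rem:ppe}.

\begin{example}[Infinitely Many Issues]\label{ex:infinite}
Let $\cI$ be countably infinite and $\cC=\LO(3)^{\cI}$, so every issue is cyclically privileged. Fix an injection $h$ from finite sequences of issues into $\cI$. Let $f(\cS)$ be $321$ on the issue $h(i_1,\dots,i_n)$ and $123$ on all others. Put $q=\max_i\DI(i)<1$. Whatever the population, any given issue receives $123$ with probability at least $1-q^n$, so S-PIIA and S-PC hold. Any given profile is output with probability at most $q^n$, so PPE holds for one profile at a time, although $f$ ignores all preferences.
\end{example}

\subsection{S-PIIA Without Even Splits}\label{app:ties}

Suppose S-PIIA is required only when $m_i(a,b)\ne\frac12$, and the two samples are allowed any joint distribution. The proof of (b) is unaffected. The three axioms also remain incompatible on a cyclically privileged issue, by Lemma~\ref{lem:cycle} and the classical combination of neutrality with Condorcet's paradox.

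\begin{proof}
Suppose $f$ satisfies them, and take $i$ and $T$ as in Appendix~\ref{app:a}. For $p\in\{\frac13,\frac23\}$ and distinct $a,b\in T$, write $a>_p b$ if $f(\cS)$ ranks $a\succ b$ w.h.p.\ for some population with $m_i(a,b)=p$. By S-PIIA, this then holds for all such populations. By S-PC, we can choose $p$ and name the elements of $T$ so that $a>_p b$.

The population $p\cdot cab+(1-p)\cdot bca$ has $m_i(a,b)=m_i(c,b)=p$ and is unanimous on $c\succ a$. So PPE and transitivity give $c>_p b$. The population $p\cdot cba+(1-p)\cdot bac$ has $m_i(c,b)=m_i(c,a)=p$ and is unanimous on $b\succ a$, which likewise gives $c>_p a$. Repeating both steps with $(c,a,b)$ in place of $(a,b,c)$ gives $b>_p c$.

Now take the uniform population on $abc,bca,cab$ if $p=\frac23$, and on their reversals if $p=\frac13$. It has $m_i(a,b)=m_i(b,c)=m_i(c,a)=p$. Hence w.h.p.\ $f(\cS)$ ranks $a\succ b\succ c\succ a$, which is impossible.
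\end{proof}

\end{document}
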